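# A Categorical Auxiliary Variable Can Identify Causal Effects Within Continuous Principal Strata

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuous intermediate variable generates a continuum of principal strata, whereas an auxiliary variable often has only a few categories. In this situation, identification results that avoid principal ignorability have relied on parametric outcome models. We ask how many unknown functions of the principal strata an auxiliary variable with $L$ categories can identify. We keep the usual bivariate Normal model for the strata, with a given correlation. We let the mean outcome be a sum of $K\ge2$ unknown functions, each of one linear combination of the potential intermediate values, plus an arbitrary main effect of the auxiliary variable. Neither principal ignorability nor auxiliary independence is assumed. The threshold is $L=K+1$. The principal causal effects are identifiable on an open set of full measure of the Normal parameters if $L>K$, fail to be identifiable on a nonempty open set if $L=K$, and are never identifiable if $L<K$. With more categories, the linear combinations may also be unknown. For additive models we give a necessary and sufficient condition. With two categories and a common correlation, it says that the variance of the intermediate variable must change across categories in opposite directions in the two arms.

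## 1 Introduction

Principal stratification defines subgroups by the pair $U=(S_1,S_0)$ of potential values of an intermediate variable (Frangakis and Rubin, 2002). Only one coordinate of $U$ is observed, so the average effects within these subgroups, the principal causal effects (PCEs), require identifying assumptions. Two common assumptions involve a pretreatment auxiliary variable $W$. Principal ignorability makes the potential outcomes independent of $U$ given $W$ (Ding and Lu, 2017); Lu et al. (2023) developed a version for continuous strata. Auxiliary independence makes them independent of $W$ given $U$ (Ding et al., 2011; Jiang et al., 2016).

Jiang and Ding (2020) gave a general theory of both strategies. For bivariate Normal strata, their Corollary 2 leaves the outcome unmodeled but needs auxiliary independence and a continuous $W$. Their Propositions 4 and 5 drop both independence assumptions but need a linear or Probit-linear dependence on $U$. In their application $W$ has seven categories, so they used a linear outcome model and deferred more flexible ones. Wu and Antonelli (2024) later showed that, without principal ignorability, even a linear model with homoscedastic Normal strata is only partially identified. These results suggest that finitely many categories can identify at most finitely many parameters describing the role of the missing intermediate value.

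We show that they can identify entire functions, and we count how many. The outcome models are sums of ridge functions, as in projection pursuit regression (Friedman and Stuetzle, 1981). We first characterize identifiability exactly for additive models. We then prove that $K+1$ categories suffice for $K$ ridge functions at almost all parameter values, and that $K$ categories do not. Finally, we allow the ridge directions to be unknown. Throughout, $W$ may affect the outcome directly. To our knowledge, these results are new.

The closest idea comes from the instrumental variable literature. Caetano and Escanciano (2021) showed that a binary instrument can identify a separable non-parametric model when the first stage varies with a covariate, under a rank condition called covariance completeness. Our Lemma 1 is a condition of that kind, with the observed intermediate value as the covariate. Our contribution is to determine when it holds. Torgovitsky (2015) and Newey and Stouli (2018) also used discrete instruments, but their arguments need the endogenous variable to be observed together with the outcome. Ismailov and Pinkus (2013) and Jaming and Kellay (2013) studied related problems of interpolation and uniqueness on lines, without smoothing. Our main proof uses a bound on difference sets (Roche-Newton and Zhelezov, 2015) that rests on the Subspace Theorem (Evertse et al., 2002).

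We write $\Phi$ for the standard Normal distribution function. A Borel function $g$ has *polynomial growth* if $|g(x)|\le C(1+|x|)^C$ for some $C$. Functions that agree almost everywhere are regarded as equal.

## 2 Notation and assumptions

Let $Z$ be a binary treatment, and let $S_z$ and $Y_z$ be the real-valued potential intermediate variable and outcome under $Z=z$. We observe $(Z,S,Y,W)$, where $S=S_Z$, $Y=Y_Z$ and $W\in\{1,\dots,L\}$. Other covariates are conditioned on implicitly.

**Assumption 1.** $Z$ is independent of $(Y_1,Y_0,S_1,S_0)$ given $W$, and $\mathbb P(Z=z,W=w)>0$ for all $z,w$.

**Assumption 2.** Given $W=w$, $(S_1,S_0)$ is bivariate Normal with means $\mu_1(w),\mu_0(w)$, positive standard deviations $\sigma_1(w),\sigma_0(w)$, and a known correlation $\rho(w)\in(0,1)$.

Assumption 2 is the model of Jiang and Ding (2020), in which $\rho(w)$ serves as a sensitivity parameter. If all correlations are negative, we can replace $S_0$ by $-S_0$. The vector
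$$\theta=\{\mu_1(w),\mu_0(w),\sigma_1(w),\sigma_0(w)\}_{w\le L}\in\Theta=\{\mathbb R^2\times(0,\infty)^2\}^L$$
is identified from the distribution of $S$ given $(Z,W)$.

**Assumption 3.** For known, nonzero and pairwise non-parallel directions $(p_k,q_k)$, $k=1,\dots,K$,
$$\mathbb E(Y_z\mid S_1,S_0,W)=\sum_{k=1}^K g_{zk}(p_kS_1+q_kS_0)+f_z(W)\qquad(z=0,1),\tag{1}$$
where the $g_{zk}$ are unknown functions of polynomial growth and the $f_z$ are unrestricted.

Principal ignorability implies (1) with all $g_{zk}=0$. The mean version of auxiliary independence corresponds to a constant $f_z$. Model (1) allows both to fail. It does exclude interactions between $U$ and $W$, as do the no-interaction assumptions for binary $S$ in Ding et al. (2011) and Wang et al. (2017).

The PCEs are $\tau_{s_1s_0}=\mathbb E\{Y_1-Y_0\mid U=(s_1,s_0)\}$. We call them *identifiable at $\theta$* if any two distributions in the model that have this $\theta$ and the same observed distribution have the same PCEs.

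Let $\mathcal M$ be the class of functions $m(s_1,s_0)=\sum_k g_k(p_ks_1+q_ks_0)$ with $g_k$ of polynomial growth. Call $m$ *invisible in arm $z$* if, for each $w$, $\mathbb E\{m(U)\mid S_z=s,W=w\}$ is constant in $s$.

**Lemma 1.** Under Assumptions 1–3, the PCEs are identifiable at $\theta$ if and only if no nonconstant $m\in\mathcal M$ is invisible in either arm. In that case $\mathbb E(Y_z\mid U,W)$ is identifiable for $z=0,1$.

In arm 1 the missing value satisfies $S_0\mid(S_1=s,W=w)\sim N(c_w+a_ws,\,v_w)$, where
$$a_w=\rho(w)\frac{\sigma_0(w)}{\sigma_1(w)},\qquad c_w=\mu_0(w)-a_w\mu_1(w),\qquad v_w=\{1-\rho^2(w)\}\sigma_0^2(w).\tag{2}$$
The quantities for arm 0 are obtained by exchanging the treatment subscripts. Table 1 summarizes the results.

**Table 1.** Identifiability of the PCEs with $L$ categories.

| Section | Dependence on $U$ | Categories | Identifiability |
|---|---|---|---|
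| 3 | Additive | Any $L$ | Exact criterion |
| 4.1 | $K\ge2$ known directions | $L>K$ | Holds on an open set of full measure |
| 4.1 | $K\ge2$ known directions | $L=K$ | Fails on a nonempty open set |
| 4.1 | $K\ge2$ known directions | $L<K$ | Fails everywhere |
| 4.2 | $K$ known, $J$ unknown directions | $L>K+4J$ | Holds almost everywhere |

## 3 Additive outcome models

We begin with the directions $(1,0)$ and $(0,1)$:
$$\mathbb E(Y_z\mid S_1,S_0,W)=g_{z1}(S_1)+g_{z2}(S_0)+f_z(W).\tag{3}$$
Call an arm *degenerate* if its quantities (2) satisfy one of the following conditions:

(i) $a_1=\dots=a_L$;

(ii) there are constants $s^*,t^*,\nu$ and $\kappa\ge0$ such that, for all $w$,
$$c_w+a_ws^*=t^*,\qquad v_w+\kappa=\nu a_w^2.\tag{4}$$

**Theorem 1.** Under Assumptions 1 and 2 and model (3), the PCEs are identifiable at $\theta$ if and only if neither arm is degenerate.

Condition (i) says that the $L$ regression lines of the missing value on the observed value are parallel. Condition (ii) says that they pass through one point and that the residual variances are affine in the squared slopes, with a non-positive intercept. For $L\ge3$ both conditions define null sets. For $L=2$ the sign of $\kappa$ matters, as the following corollary shows.

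**Corollary 1.** In the setting of Theorem 1, suppose $\rho(w)=\rho$ for all $w$.

(a) The PCEs are identifiable if the points $(\sigma_1^{-2}(w),\sigma_0^{-2}(w))$, $w=1,\dots,L$, do not lie on one line with slope in $[0,\infty]$.

(b) For $L=2$, the PCEs are identifiable if and only if
$$\{\sigma_1(1)-\sigma_1(2)\}\{\sigma_0(1)-\sigma_0(2)\}<0.$$

These conditions involve only the observed variances of $S$. One check therefore covers every $\rho\in(0,1)$ in a sensitivity analysis.

**Example 1.** Let $L=2$, $\rho^2=1/2$ and all means be zero. Let $(\sigma_1^2,\sigma_0^2)$ equal $(1,1)$ in the first category and $(3/2,3)$ in the second. Then (4) holds with $\nu=2$ and $\kappa=1/2$. Consider a binary outcome with
$$\mathbb P(Y_1=1\mid U,W)=\tfrac12+\gamma\{\Phi(\sqrt2\,S_0)-\Phi(S_1/\sqrt2)\},\qquad|\gamma|\le\tfrac12 .$$
Every $\gamma$ gives $\mathbb P(Y=1\mid Z=1,S,W)=1/2$, so the PCEs are not identifiable, although auxiliary independence holds for $Y_1$. If the variance $3/2$ is changed to $2/3$, the PCEs become identifiable in the whole model (3).

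**Remark 1.** With two categories, invisibility leads to an equation of the form $G(x)=\mathbb E\,G(\lambda x+\epsilon)$, up to an additive constant. For bounded solutions, Derfel (1989) found that contraction leaves only constants, whereas expansion admits a distribution function; see Bogachev et al. (2015, Theorem 1.1). The Probit-shaped function in Example 1 is of the second kind. In our problem $G$ may be unbounded, and it must itself be a Normal smoothing of an outcome function. The latter requirement produces the condition $\kappa\ge0$.

## 4 Outcome models with interactions

### 4.1 Known directions

Additivity excludes nonlinear functions of $S_1-S_0$, which are of direct interest in surrogate evaluation and mediation. Model (1) accommodates them with $K=3$. The following theorem is our main result.

**Theorem 2.** Suppose Assumptions 1–3 hold, with any $K\ge2$, any directions and any correlations $\rho(w)$.

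(a) If $L>K$, the PCEs are identifiable at every $\theta$ in an open subset of $\Theta$ whose complement has Lebesgue measure zero.

(b) If $L=K$, there is a nonempty open subset of $\Theta$ on which the PCEs are not identifiable.

(c) If $L<K$, the PCEs are not identifiable at any $\theta$.

For a discrete $S$, the rank conditions of Jiang and Ding (2020) compare the number of categories of $W$ with that of $S$. Theorem 2 gives a continuous counterpart, in which the comparison is with the number of unknown functions. Part (c) also shows that some restriction on the outcome model is unavoidable when $W$ is categorical.

Each category supplies one function of the observed $S$, but Theorem 2 does not follow from counting equations. After a Fourier transform, a category links the unknown functions at *different* frequencies, so the equations form an infinite coupled system. By part (b), $K$ equations in $K$ unknown functions can have nontrivial solutions that survive all small perturbations of $\theta$. For part (a), we show that the first $K$ categories leave few degrees of freedom on a large multiplicative grid of frequencies. One more category would then force the differences of a small set of numbers to cover a fixed fraction of that grid, which is impossible.

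### 4.2 Unknown directions

We now add $J$ components whose directions are unknown and may differ between the arms:
$$\mathbb E(Y_z\mid U,W)=\sum_{k=1}^K g_{zk}(p_kS_1+q_kS_0)+\sum_{j=1}^J h_{zj}(p'_{zj}S_1+q'_{zj}S_0)+f_z(W).\tag{5}$$
Here $K\ge0$, and the $h_{zj}$ are unknown functions of polynomial growth.

**Theorem 3.** Under Assumptions 1 and 2 and model (5), if $L>K+4J$, the PCEs are identifiable at almost every $\theta$.

A single null set of $\theta$ covers all values of the unknown directions and functions. We do not claim that the bound in Theorem 3 is sharp.

## 5 Implications for the Job Search Intervention Study

In the analysis of Jiang and Ding (2020), $S$ is job-search self-efficacy, $Y$ is a depression score, and $W$ is previous occupation, with $L=7$. They used the bivariate Normal model with occupation-specific variances. Their outcome model is linear in $U$ and has no occupation effect.

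For any fixed $\rho\in(0,1)$ and almost every $\theta$, neither restriction on the outcome is needed for identification. By Theorem 2, seven occupations support six unknown ridge functions in each arm, together with unrestricted occupation effects. By Theorem 3, they also support model (3) plus one interaction of unknown shape and direction. Since $f_z$ is then identified up to a constant, the absence of an occupation effect becomes a statement about identified parameters. These are conclusions about the model; we have not reanalyzed the data.

## 6 Discussion

### 6.1 The source of identification

A non-constant $S_0$ is usually the harder case, but here it is essential. If $S_0$ is constant, $f_0(W)$ alone can fit the observed control means. This agrees with the comment in Section 3.4 of Jiang and Ding (2020) that, in the constant case, semi-parametric identification needs conditional independence. When both potential values vary, the observed one shifts the distribution of the missing one, at a rate that can differ across categories. If the rates are all equal to $a$, then $S_0-aS_1$ is invisible in arm 1. Models with a common covariance matrix therefore lie in the exceptional set of Theorem 2(a).

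### 6.2 Limitations

We rely on Normal strata, given nonzero correlations, and the absence of interactions between $U$ and $W$ on the mean scale. Beyond the additive case, we do not describe the exceptional set explicitly. We also do not treat estimation. It requires inverting a Normal smoothing, and we expect it to be imprecise when the categories have similar covariance matrices.

# Supplementary Materials

Appendix A proves Lemma 1 and the theorems. Appendix B proves Corollary 1.

## Appendix A: Proofs of the theorems

### A.1 Reduction to functional equations

*Proof of Lemma 1.* Two distributions in the model with the same observed distribution share the law of $(U,W)$. Their regressions (1) in arm $z$ differ by $m(U)+f(W)$ for some $m\in\mathcal M$. By Assumption 1, this difference has mean zero given $(S_z,W)$, so $m$ is invisible. If $m$ is constant, the difference is a function of $W$ and hence is zero. This proves sufficiency and the last claim.

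Conversely, let $m$ be nonconstant and invisible in arm 1, say. Put $f(w)=\mathbb E\{m(U)\mid W=w\}$ and $\delta=m(U)-f(W)$, so that $\mathbb E(\delta\mid S_1,W)=0$. Let $S_0'$ be a conditionally independent copy of $S_0$ given $(S_1,W)$. Set $Y_0=0$, draw $Z$ independently of everything else, and consider
$$Y_1=m(S_1,S_0)-f(W)\qquad\text{or}\qquad Y_1=m(S_1,S_0')-f(W).$$
The two choices give the same observed distribution. Both satisfy (1), with regressions $\delta$ and $0$. Their PCEs differ by $\mathbb E(\delta\mid U)$. If this were zero, $\delta$ would be orthogonal to both $m(U)$ and $f(W)$, so $\delta=0$. Then $m=f(1)$ almost everywhere, a contradiction. $\square$

From now on we work in arm 1, since arm 0 is symmetric. Write $(s,t)$ for $(s_1,s_0)$ and $T_wm(s)=\mathbb E\{m(U)\mid S_1=s,W=w\}$. Define
$$A_{kw}=p_k+q_ka_w,\qquad b_{kw}=q_k/A_{kw},\qquad e_{kw}(\xi)=|A_{kw}|^{-1}\exp(ic_wb_{kw}\xi-v_wb_{kw}^2\xi^2/2).$$
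With $\varepsilon\sim N(0,1)$, we have $T_wm(s)=\sum_k\mathbb E\,g_k\{A_{kw}s+q_k(c_w+\sqrt{v_w}\,\varepsilon)\}$. Its Fourier transform, as a tempered distribution, is
$$\sum_k e_{kw}(\xi)\,\hat g_k(\xi/A_{kw}).\tag{A1}$$
A term with $A_{kw}=0$ only adds a constant to $T_wm$, and we omit it from (A1) and from (A2) below. If $m$ is invisible, (A1) vanishes on $\xi\ne0$ for each $w$. If (A1) vanishes on $\mathbb R$ for each $w$, then $m$ is invisible.

If $m$ is constant and $K\ge2$, applying $\prod_{l\ne k}(q_l\partial_s-p_l\partial_t)$ shows that each $g_k$ is a polynomial. To prove non-identifiability, it thus suffices to find complex-valued $g_k$ of polynomial growth, not all polynomials, for which (A1) vanishes. The real or imaginary part of $m$ is then nonconstant and invisible.

Let $\Gamma$ be the multiplicative group generated by $-1$, $2$ and the nonzero $A_{kw}$. For some $d\ge1$ and $\gamma_1,\dots,\gamma_d$, its elements are uniquely of the form $\pm\gamma_1^{n_1}\cdots\gamma_d^{n_d}$. Let $B_N$ consist of those with all $|n_j|\le N$, so that $|B_N|=2(2N+1)^d$. Fix $R$ such that $B_R$ contains all nonzero $A_{kw}$.

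Let $\mathcal E$ be the ring of finite sums $\sum_jC_j\exp(i\alpha_j\xi+\beta_j\xi^2)$ with real $C_j,\alpha_j,\beta_j$. Exponentials with distinct $(\alpha_j,\beta_j)$ are linearly independent, so each element has a unique set of nonzero terms. The elements are entire functions, so $\mathcal E$ is an integral domain. Let $\mathbb K$ be its field of fractions. For $\lambda\in\Gamma$, define linear forms over $\mathbb K$ in variables $x_{k,\lambda}$ by
$$\Psi_{w,\lambda}(x)=\sum_k e_{kw}(\lambda\xi)\,x_{k,\lambda/A_{kw}}.\tag{A2}$$
Substituting $x_{k,\lambda}=\hat g_k(\lambda\xi)$ turns (A2) into (A1) evaluated at $\lambda\xi$.

### A.2 Proof of Theorem 1

Under (i), $t-a_1s$ is invisible. Under (ii), $\nu>0$. Let $g(t)=\Phi\{(t-t^*)/\sqrt\kappa\}$, read as $\mathbf 1(t>t^*)$ when $\kappa=0$. By (4),
$$T_wg(s)=\Phi\left\{\frac{a_w(s-s^*)}{\sqrt{v_w+\kappa}}\right\}=\Phi\left(\frac{s-s^*}{\sqrt\nu}\right).$$
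Hence $g(t)-\Phi\{(s-s^*)/\sqrt\nu\}$ is invisible.

Conversely, suppose $m=h(s)+g(t)$ is nonconstant and invisible, and that (i) fails. Relabel the categories so that $\lambda=a_2/a_1>1$. Equations (4) for $w=1,2$ determine real numbers $s^*,t^*,\nu,\kappa$. We must show that (4) holds for all $w$ and that $\kappa\ge0$.

On $\mathbb R\setminus\{0\}$, define the distribution $\psi(\eta)=\eta\exp(it^*\eta+\kappa\eta^2/2)\hat g(\eta)$. Put
$$Q_w(\xi)=\exp\left\{i\,\frac{c_w+a_ws^*-t^*}{a_w}\,\xi-\frac{v_w+\kappa-\nu a_w^2}{2a_w^2}\,\xi^2\right\}.$$
Multiplying (A1) by $\xi\exp(is^*\xi+\nu\xi^2/2)$ shows that $Q_w(\xi)\psi(\xi/a_w)$ does not depend on $w$. Since $Q_1=Q_2=1$,
$$\psi(\lambda\eta)=\psi(\eta),\qquad Q_w(\xi)\psi(\xi/a_w)=\psi(\xi/a_1).\tag{A3}$$

If $\psi=0$, then $g$ is a polynomial. Because $T_1g-T_2g$ is constant and $a_1^n\ne a_2^n$ for $n\ge1$, $g$ is constant, and then so is $h$. Therefore $\psi\ne0$. By (A3), its support accumulates at zero.

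Replace $\xi$ by $\lambda^{-j}\xi$ in the second equation of (A3), use the first, and let $j\to\infty$. This gives $\psi(\xi/a_w)=\psi(\xi/a_1)$, so $\{Q_w(\xi)-1\}\psi(\xi/a_1)=0$. The zeros of the entire function $Q_w-1$ thus accumulate at zero. Hence $Q_w=1$, which is (4).

Finally, suppose $\kappa<0$. For a smooth $\chi$ with compact support in $\mathbb R\setminus\{0\}$, (A3) gives
$$\langle\psi,\chi\rangle=\big\langle\hat g,\ \eta\exp(it^*\eta+\kappa\eta^2/2)\,\lambda^{-j}\chi(\lambda^{-j}\eta)\big\rangle$$
for every $j$. The test functions on the right tend to zero in the Schwartz space as $j\to\infty$. Since $\hat g$ is tempered, $\psi=0$, a contradiction. Lemma 1 completes the proof. $\square$

### A.3 Proofs of Theorem 2(a) and Theorem 3

We use the following special case of Lemma 2.1 of Roche-Newton and Zhelezov (2015), who adapted an argument of Schwartz (2012).

**Lemma 2.** Let $\Gamma$ be a finitely generated multiplicative group of nonzero complex numbers, and let $\epsilon>0$. There is a constant $C$ such that, for every finite $\Omega\subset\mathbb C$, at most $C|\Omega|^{1+\epsilon}$ pairs $(x,y)\in\Omega^2$ satisfy $x-y\in\Gamma$.

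Call the categories $1,\dots,K+1$ *generic* if their $3(K+1)$ numbers $a_w,c_w,v_w$ are algebraically independent over a field $\mathbb F\subset\mathbb R$ containing all $p_k,q_k$. Then all their $A_{kw}$ are nonzero. Moreover, for $j\ge2$, distinct $k_1,\dots,k_j$ and distinct $w_1,\dots,w_j\le K$,
$$\prod_{i=1}^j\left|A_{k_iw_i}/A_{k_{i+1}w_i}\right|\ne1\qquad(k_{j+1}=k_1).\tag{A4}$$
This holds because the $i$th ratio is a nonconstant rational function of $a_{w_i}$ alone.

Condition (A4) has two consequences, for any nonempty $I\subset\{1,\dots,K\}$ and positive numbers $r_i$, $i\in I$.

- (C1) For some $w\le K$, the numbers $r_k|A_{kw}|$, $k\in I$, are distinct.
- (C2) For some $k\le K$, the numbers $r_w/|A_{kw}|$, $w\in I$, are distinct.

Indeed, if (C1) fails, draw for each $w$ an edge between two tied indices. A multigraph with $K$ edges and at most $K$ vertices has a cycle. Multiplying the ties along this cycle contradicts (A4). Exchanging the roles of $k$ and $w$ proves (C2).

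**Lemma 3.** Let $K\ge1$, and let the categories $1,\dots,K+1$ be generic. There are $N$, $k_0$, $\lambda_0\in\Gamma$ and $D,P_{w,\lambda}\in\mathcal E$, with $D\ne0$, such that
$$D\,x_{k_0,\lambda_0}=\sum_{w\le K+1}\ \sum_{\lambda\in B_N}P_{w,\lambda}\Psi_{w,\lambda}(x)\tag{A5}$$
as linear forms in $x$.

*Proof.* Here $\Gamma$ is formed from these $K+1$ categories. The case $K=1$ is immediate, so let $K\ge2$. The forms with $\lambda\in B_N$ involve only variables with second index in $B_{N+R}$. Suppose the lemma is false. Then, for every $N$, none of these variables lies in the $\mathbb K$-span of the forms, so none vanishes identically on their common kernel. As $\mathbb K$ is infinite, the kernel contains a vector $x$ whose $K|B_{N+R}|$ coordinates are all nonzero.

*Step 1: the forms with $w\le K$ are linearly independent.* Take a nontrivial linear combination of them. Let $I$ be the set of categories that occur in it, and let $r_w$ be the largest $|\lambda|$ that occurs with $w$. Choose $k$ by (C2), let $w$ maximize $r_w/|A_{kw}|$, and take an occurring $\lambda$ with $|\lambda|=r_w$. The variable $x_{k,\lambda/A_{kw}}$ appears in $\Psi_{w',\lambda'}$ only if $\lambda'=\lambda A_{kw'}/A_{kw}$. For $w'\in I\setminus\{w\}$ this gives $|\lambda'|>r_{w'}$, so that form does not occur. The variable thus appears exactly once, and the combination is nonzero.

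*Step 2: a degree on $\mathbb K$.* Let $\mathbb F'=\mathbb F(a_1,\dots,a_{K+1},c_1,\dots,c_K)$. This field contains $\Gamma$ and all $b_{kw}$, but not $c_{K+1}$. Choose an $\mathbb F'$-linear map $\ell:\mathbb R\to\mathbb F'$ with $\ell(1)=0$ and $\ell(c_{K+1})=1$. Define the degree of a nonzero element of $\mathcal E$ as the largest value of $\ell(\alpha_j)$ among its terms.

The product of the top-degree parts of two elements is nonzero, so degrees add under multiplication. The degree therefore extends to $\mathbb K\setminus\{0\}$. In any vanishing sum of nonzero elements, the largest degree occurs at least twice.

Let $\mathbb K_0\subset\mathbb K$ be the field generated by the $e_{kw}(\lambda\xi)$ with $w\le K$ and $\lambda\in\Gamma$. Its nonzero elements have degree zero, because $\ell$ vanishes on $\mathbb F'$. Hence elements of $\mathbb K$ with distinct degrees are linearly independent over $\mathbb K_0$.

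*Step 3: the coordinates of $x$ have few degrees.* By Step 1, the coordinates satisfy $K|B_N|$ independent linear relations over $\mathbb K_0$. Their $\mathbb K_0$-span thus has dimension at most $K(|B_{N+R}|-|B_N|)$. By Step 2, the set $\Omega$ of their degrees satisfies
$$|\Omega|\le K(|B_{N+R}|-|B_N|)=O(N^{d-1}).$$

*Step 4: the last category requires many degrees.* Write $b_k=b_{k,K+1}$. These numbers are distinct because the directions are not parallel. The coefficient $e_{k,K+1}(\lambda\xi)$ has degree $\lambda b_k$. For each $\lambda\in B_N$, two terms of the vanishing sum $\Psi_{K+1,\lambda}(x)$ have the same degree, so
$$\lambda(b_k-b_l)\in\Omega-\Omega\qquad\text{for some }k\ne l.$$
One pair $(k,l)$ serves at least $|B_N|/K^2$ values of $\lambda$. Apply Lemma 2 to the set $\Omega/(b_k-b_l)$ with $\epsilon=1/d$. We obtain
$$2(2N+1)^d/K^2\le C|\Omega|^{1+1/d}=O(N^{d-1/d}),$$
which is false for large $N$. $\square$

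**Lemma 4.** If the categories $1,\dots,K+1$ are generic, every invisible $m\in\mathcal M$ is constant. The same holds at all sufficiently close values of $(a_w,c_w,v_w)_{w\le K+1}$.

*Proof. Step 1: low frequencies.* Substitute $x_{k,\lambda}=\hat g_k(\lambda\xi)$ in (A5). This gives $D(\xi)\hat g_{k_0}(\lambda_0\xi)=0$ on $\xi\ne0$. The zeros of $D$ are isolated, so $\hat g_{k_0}$ vanishes on a punctured neighborhood of zero. On a smaller punctured neighborhood, (A1) therefore vanishes with the term $k_0$ removed. Apply Lemma 3 to the remaining $K-1$ directions and the first $K$ categories, and continue. After $K$ rounds, every $\hat g_k$ vanishes on a punctured neighborhood of zero.

*Step 2: all frequencies.* Let $I$ be the set of $k$ for which the support of $\hat g_k$ has a nonzero point, and suppose $I$ is nonempty. For $k\in I$, let $r_k$ be the smallest modulus of such a point, which is positive by Step 1. Choose $w$ by (C1), and let $k$ minimize $r_k|A_{kw}|$. For small $\epsilon>0$, all other terms of (A1) vanish on $0<|\xi|<r_k|A_{kw}|+\epsilon$. Since $e_{kw}$ has no zeros, $\hat g_k(\xi/A_{kw})$ vanishes there too. This contradicts the definition of $r_k$. Thus each $\hat g_k$ is supported at zero, and each $g_k$ is a polynomial.

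*Step 3: polynomials.* Suppose $m$ has degree $n\ge1$. Its leading homogeneous part has the form $H(s,t)=\sum_k\beta_k(p_ks+q_kt)^n$. The coefficient of $s^n$ in $T_wm$ is $H(1,a_w)$, which must be zero. Among the polynomials $(p_k+q_ky)^n$, choose a basis $V_1,\dots,V_r$ of their span, where $r\le K$. Then $\Delta_n=\det\{V_j(y_w)\}_{j,w\le r}$ is a nonzero polynomial over $\mathbb F$, so it does not vanish at $(a_1,\dots,a_r)$. It follows that $H=0$, a contradiction.

*Step 4: nearby values.* Steps 1–3 used only that $A_{kw}\ne0$, condition (A4), finitely many identities (A5), and that $H(1,a_w)=0$ for $w\le K$ forces $H=0$. The first two conditions are open.

By Cramer's rule, $D$ and the $P_{w,\lambda}$ can be taken to be integer polynomials in the coefficients of the forms. After expansion, each term in (A5) has $C,\alpha,\beta$ given by rational functions of $(a,c,v)$ over $\mathbb F$, as is each index $\lambda$. Identity (A5) amounts to finitely many equalities among these quantities. By algebraic independence they are identities of rational functions, so they persist nearby. The property $D\ne0$ persists by continuity of its coefficients and exponents.

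Finally, exactly one permutation $\pi$ maximizes $\prod_{w\le K}|A_{\pi(w)w}|$. Otherwise two maximizers would have equal products along a cycle on which they differ, contrary to (A4). The term of this permutation dominates $\det(A_{kw}^n)_{k,w\le K}$ for all $n$ beyond some $n_0$, uniformly in a neighborhood. This forces $H=0$ for such $n$. For the finitely many remaining $n$, $\Delta_n$ stays nonzero by continuity. $\square$

*Proof of Theorem 2(a).* Let $\mathbb F$ be the countable field generated by the known directions and the $\rho(w)$. Let $\Theta^*$ be the set of $\theta$ whose $4L$ coordinates are algebraically independent over $\mathbb F$. Its complement is a countable union of zero sets of nonzero polynomials, and so is null.

By (2), $\theta$ is algebraic over the field generated by $\mathbb F$ and the $4L$ numbers $a_w,c_w,v_w,\mu_1(w)$. For $\theta\in\Theta^*$ these numbers are therefore algebraically independent over $\mathbb F$, and likewise in arm 0. By Lemmas 1 and 4, the PCEs are identifiable on a neighborhood of each point of $\Theta^*$. The union of these neighborhoods is the required set. $\square$

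*Proof of Theorem 3.* Fix $\theta\in\Theta^*$ and two distributions satisfying (5) with the same observed distribution. In a given arm, their regressions differ by $m(U)+f(W)$ with $m$ invisible. After merging parallel directions, $m$ has at most $K+2J$ components.

Scale each unknown direction to the form $(1,y)$ or $(0,1)$. Adjoining these directions to $\mathbb F$ gives a field $\mathbb F_1$ of transcendence degree at most $2J$ over $\mathbb F$. Hence some $3L-2J$ of the numbers $a_w,c_w,v_w$ are algebraically independent over $\mathbb F_1$. They include the full triples of at least $L-2J\ge K+2J+1$ categories. By Lemma 4, $m$ is constant, and the two regressions agree as in Lemma 1. $\square$

### A.4 Proof of Theorem 2(b)

We construct a solution from a Frobenius series at frequency zero.

*Step 1: the open set.* Rescaling a direction does not change $\mathcal M$. Choose $\bar a>0$ such that all $p_k+q_k\bar a$ are nonzero and the numbers $q_k^2/(p_k+q_k\bar a)^2$ are distinct. This excludes finitely many values. Rescale so that $p_k+q_k\bar a=1$.

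Take $M>\max_kq_k^2$, $\kappa_k=(M-q_k^2)^2$ and $v_w=2(M-q_w^2)$. For $k\ne w$,
$$(\kappa_k+q_k^2v_w)-(\kappa_w+q_w^2v_w)=(q_k^2-q_w^2)^2>0.$$
Now put $a_w=\bar a-\epsilon q_w$, and multiply the $k$th direction by $1+\epsilon q_k^2/2$. Then $A_{kw}-A_{ww}=\epsilon(q_k-q_w)^2/2+O(\epsilon^2)$. For a small fixed $\epsilon>0$ and all $k\ne w$, the rescaled directions satisfy
$$0<A_{ww}<A_{kw},\qquad\frac{\kappa_w+q_w^2v_w}{A_{ww}^2}<\frac{\kappa_k+q_k^2v_w}{A_{kw}^2}.\tag{A6}$$
All positive values of $a_w,v_w$ arise from some $\theta$. With the directions and the $\kappa_k$ now fixed, (A6) therefore defines a nonempty open subset of $\Theta$. Fix any $\theta$ in it.

*Step 2: the form of the solution.* For a non-real $\zeta$, let $\eta_+^{\zeta-1}$ be the usual homogeneous distribution that equals $\eta^{\zeta-1}$ for $\eta>0$ and zero for $\eta<0$. We seek
$$\hat g_k(\eta)=\eta_+^{\zeta-1}\exp(-\kappa_k\eta^2/2)F_k(\eta)$$
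with entire $F_k$. Define
$$Q_{kw}(\xi)=\exp\left\{ic_wb_{kw}\xi-\frac{\kappa_k+q_k^2v_w}{2A_{kw}^2}\xi^2\right\},\qquad\lambda_{kw}=\frac{A_{ww}}{A_{kw}},\qquad h_{kw}(\eta)=\frac{Q_{kw}(A_{ww}\eta)}{Q_{ww}(A_{ww}\eta)}.$$
Then (A1) equals $\xi_+^{\zeta-1}\sum_kA_{kw}^{-\zeta}Q_{kw}(\xi)F_k(\xi/A_{kw})$. It vanishes for all $w$ if $F+\mathcal AF=0$, where
$$(\mathcal AF)_w(\eta)=\sum_{k\ne w}\lambda_{kw}^\zeta h_{kw}(\eta)F_k(\lambda_{kw}\eta).$$
We have $h_{kw}(0)=1$. By (A6), $|h_{kw}|\le1$ on $\mathbb R$ and $\bar\lambda=\max_{k\ne w}\lambda_{kw}<1$.

*Step 3: the exponent.* Let $\Lambda(\zeta)$ be the matrix with $(w,k)$ entry $\lambda_{kw}^\zeta$. Its determinant is a finite sum of exponentials in $\zeta$ with real coefficients and exponents. It vanishes at $\zeta=0$ because $K\ge2$, and it tends to one as $\operatorname{Re}\zeta\to\infty$. It therefore has at least two distinct exponential terms.

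Such a sum has finitely many real zeros, by Rolle's theorem. It has infinitely many complex zeros, since otherwise Hadamard's theorem would make it a polynomial times a single exponential. Take a non-real zero and add the largest nonnegative integer that keeps it a zero. For the resulting $\zeta$, $\Lambda(\zeta)$ is singular and $\Lambda(\zeta+n)$ is invertible for all integers $n\ge1$.

*Step 4: existence and growth.* The coefficient of $\eta^n$ in $F+\mathcal AF$ is $\Lambda(\zeta+n)$ times the $n$th Taylor coefficient of $F$, plus terms involving earlier coefficients. For any $n$, we can thus find a polynomial vector $P$ with $P(0)\ne0$ and $P+\mathcal AP=O(\eta^n)$.

Consider the Banach space of bounded holomorphic vector functions on the unit disc that vanish to order at least $n$ at zero. By the Schwarz lemma, $\mathcal A$ has norm $O(\bar\lambda^n)$ on this space. For large $n$, the space therefore contains a solution $G$ of $G+\mathcal AG=-(P+\mathcal AP)$. Then $F=P+G$ is nonzero and satisfies $F=-\mathcal AF$ on the disc.

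This equation extends $F$ from radius $r$ to radius $r/\bar\lambda$, so $F$ is entire. On the real line it gives
$$\sup_{|\eta|\le r}|F(\eta)|\le C\sup_{|\eta|\le\bar\lambda r}|F(\eta)|$$
with $C$ free of $r$, so $F$ has polynomial growth there. Since $\kappa_k>0$, each $\hat g_k$ is a compactly supported distribution plus an integrable function. Hence each $g_k$ is continuous and has polynomial growth. Some $\hat g_k$ is nonzero on $(0,\infty)$, so that $g_k$ is not a polynomial. By Section A.1, the PCEs are not identifiable. $\square$

### A.5 Proof of Theorem 2(c)

Fix any $\theta$, and set $x_{k,\lambda}=0$ for $\lambda\notin B_N$. The equations $\Psi_{w,\lambda}(x)=0$ are then trivial unless $\lambda\in B_{N+R}$. This leaves $L|B_{N+R}|$ equations in $K|B_N|$ unknowns. Since $L<K$, there is a nonzero solution over $\mathbb K$ for large $N$. Clearing denominators, we may take its coordinates in $\mathcal E$.

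Choose an interval $I\subset(0,\infty)$ so short that the intervals $\lambda I$, $\lambda\in B_N$, are disjoint. Let $\chi\ne0$ be smooth with compact support in $I$, and define
$$\hat g_k(\eta)=\sum_{\lambda\in B_N}\chi(\eta/\lambda)\,x_{k,\lambda}(\eta/\lambda).$$
The $g_k$ are Schwartz functions and are not all zero, so they are not all polynomials. For each $w$, (A1) equals
$$\sum_{\lambda\in B_{N+R}}\chi(\xi/\lambda)\,\{\Psi_{w,\lambda}(x)\}(\xi/\lambda)=0.$$
By Section A.1, the PCEs are not identifiable. $\square$

## Appendix B: Proof of the corollary

*Proof of Corollary 1.* Put $x_w=\sigma_1^{-2}(w)$ and $y_w=\sigma_0^{-2}(w)$. In arm 1, condition (i) says that the points $(x_w,y_w)$ lie on a line through the origin. The second equation in (4) is equivalent to
$$\nu\rho^2x_w-\kappa y_w=1-\rho^2,\tag{B1}$$
where $\kappa\ge0$ and hence $\nu>0$. In either case the points lie on a line with slope in $[0,\infty]$. The same holds in arm 0, so Theorem 1 gives (a).

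For $L=2$, the inequality in (b) says exactly that no such line contains both points. It remains to show that such a line makes one arm degenerate. If $a_1=a_2$, condition (i) holds. Otherwise the line misses the origin and can be written as $\alpha x-\beta y=\gamma$, with $\alpha,\beta\ge0$ and $\gamma\ne0$.

If $\gamma>0$, rescaling gives (B1) with $\kappa\ge0$. The two regression lines have different slopes, so they meet and the first equation in (4) also holds. Thus arm 1 is degenerate. If $\gamma<0$, the same argument applies to arm 0. $\square$
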